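\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\avg}{\mathbb E}
\newcommand{\h}{h_{\mathrm B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Error Probability against a Memoryless Adversary that Rarely Overspends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless adversary acts on each transmitted bit without seeing the others. It cannot count its errors, so it is asked to respect its budget of $pn$ errors only with probability $1-\eta$. We ask how the least average probability of decoding error depends on $\eta$. Codes are binary, deterministic and of fixed positive rate, and the length tends to infinity before $\eta\to0$. For $p<\frac14$, at rates below the capacity of the binary symmetric channel, the answer is $\eta$.

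We show that for every $p\in(\frac14,\frac12)$ the error probability exceeds $\eta$ by a factor that is a power of $1/\eta$. For $\frac13\le p<\frac12$ we determine it up to constant factors at all rates but two: as the rate grows, its order is $\eta^{1/2}$, then $\eta^{1/3}$, and then constant. For every $p\in(\frac14,\frac12)$, the cube-root law holds just below the last transition. At low rates the exponent jumps at $p=\frac13$, being exactly $\frac23$ for $0.332\le p<\frac13$. For $\frac14<p<0.332$ the low-rate exponent remains open; we bound its distance from $1$ on both sides by powers of $4p-1$.
\end{abstract}

\section{Introduction}
Consider a binary channel on which an adversary may corrupt a fraction $p$ of the symbols. If the adversary sees the whole codeword, the Plotkin bound rules out a positive rate for $p>\frac14$. The same is true if it sees the codeword causally \cite{LJD,CJL}. Guruswami and Smith \cite{GS} and Mazumdar \cite{Maz} considered a much weaker, \emph{memoryless}, adversary, which sees only the current symbol.

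This adversary has an unusual feature: it does not know how much it has spent. Setting a bit to $1$ costs one error or none, depending on the bit, and the outcome is forgotten. Accordingly, the strongly-limited adversary of \cite{Maz} may exceed its budget with probability $o(1)$. We ask what this allowance is worth. \emph{If the adversary overspends with probability at most $\eta$, can the decoder fail with probability $O(\eta)$? If not, what is the true order?}

The question does not arise for an adversary that can count, or for an arbitrarily varying channel whose cost depends only on the states \cite{CN}. Such an adversary knows when it is about to overspend, so the allowance adds at most $\eta$ to the error probability. For the memoryless adversary, we will see that the answer changes at the Plotkin point $\frac14$, and changes again at $\frac13$.

\subsection{A memoryless adversary that takes a risk}
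We write bits as $\pm1$. A code is a set $\cC\subseteq\{\pm1\}^n$, and the transmitted codeword is uniform on $\cC$. A \emph{pure strategy} $s$ chooses one of four actions for each position: keep the bit, flip it, set it to $1$, or set it to $-1$. With products of vectors taken coordinatewise,
\begin{equation}
s(x)=\alpha x+\beta,\qquad (\alpha_i,\beta_i)\in\{(\pm1,0),(0,\pm1)\}.
\end{equation}
An \emph{adversary} is a random pure strategy, independent of the transmitted codeword. It knows the code, and its choices at different positions may be correlated, as in \cite{GS,Maz}.

\begin{definition}
The adversary \emph{overspends} if it changes more than $pn+n^{2/3}$ bits. It is \emph{$(p,\eta)$-limited} if this happens with probability at most $\eta$, over the codeword and its own randomness.
\end{definition}

The term $n^{2/3}$ plays the role of the slack $\epsilon n$ in \cite{Maz}. In particular, BSC($p$) is $(p,\eta)$-limited for large $n$. Let $P_\cC(p,\eta)$ be the minimum, over decoders, of the largest average error probability that a $(p,\eta)$-limited adversary can cause. For $0<R<1$ define
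\begin{equation}
P(p,R,\eta)=\liminf_{n\to\infty}\ \min_{|\cC|\ge2^{nR}}P_\cC(p,\eta).
\end{equation}
We study this quantity as $\eta\to0$, with implied constants that may depend on $p$ and $R$. The adversary can overwrite the whole word with probability $\eta$, so
\begin{equation}\label{eq:triv}
P_\cC(p,\eta)\ge\eta(1-1/|\cC|),\qquad P(p,R,\eta)\ge\eta.
\end{equation}

\subsection{Earlier work and contributions}
Let $\h$ be the binary entropy function; logarithms are to base $2$. Put
\[
\theta=4p-1,\quad \gamma=1-2p,\quad G(a)=\h\Big(\frac{1-a}2\Big),\quad F(a)=G(\gamma a)-G(\gamma).
\]
Thus $G(a)$ is the entropy of a bit of mean $a$, and $F(a)$ is the information that this bit carries across BSC($p$). Both decrease strictly to $0$ on $[0,1]$, and $F<G$ on $[0,1)$.

In \cite{GS}, following the symmetrization argument of \cite{Ahl}, the adversary pushes the transmitted word towards a random codeword. This costs at most $n/4$ errors in expectation. Mazumdar \cite{Maz} observed that the push rarely overspends unless the distance distribution of the code is skewed. He deduced that the capacity of the strongly-limited adversary is at most $F(\theta)$ for $p>\frac14$. We know of no earlier study of the dependence on $\eta$.

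For $\frac14<p<\frac12$, let $a_*\in(\theta,\sqrt\theta)$ be the unique solution of $F(a)=G(\theta/a)$, and set
\begin{equation}
b_*=\theta/a_*,\qquad R_1=F(\sqrt\theta),\qquad R_2=F(a_*).
\end{equation}
Then $0<R_1<R_2<F(\theta)$. Our results are collected below. Here $R_0>0$ and $R_3<R_2$ depend only on $p$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Budget & Rate & $P(p,R,\eta)$\\ \hline
$0<p<\frac14$ & $R<1-\h(p)$ & $\eta$\\ \hline
$\frac14<p<\frac12$ & any & $\Omega\big(\eta^{1-\frac12(\theta/2)^{100}}\big)$\\
 & $R<R_0$ & $O(\eta^{1-2\theta})$\\
 & $R_3<R<R_2$ & $\Theta(\eta^{1/3})$\\
 & $R>R_2$ & $\Theta(1)$\\ \hline
$0.332\le p<\frac13$ & $R<F(\sqrt{6p-1})$ & $\Theta(\eta^{2/3})$\\ \hline
$\frac13\le p<\frac12$ & $R<R_1$ & $\Theta(\eta^{1/2})$\\
 & $R_1<R<R_2$ & $\Theta(\eta^{1/3})$\\ \hline
\end{tabular}
\end{center}

The first line is essentially the theory of Csisz\'ar and Narayan \cite{CN}, and is included for comparison. The aim of \cite{Maz} was to see whether the Plotkin bound still governs this channel. In the following sense it does: a positive rate with error $O(\eta)$ is possible for $p<\frac14$ and impossible for $p>\frac14$. Beyond $\frac14$, all rates below $R_2$ remain available, at the price of a fractional power.

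In Sec.~\ref{sec:sqrt} we add a centre to the push, and prove the square-root bound. Sec.~\ref{sec:samp} gives an inequality that helps to find good centres. The remaining lower bounds are proved in Sec.~\ref{sec:low}, and the codes are constructed in Sec.~\ref{sec:code}.

\section{The square-root bound}\label{sec:sqrt}
We begin with the simplest of the lower bounds.

\begin{theorem}\label{thm:sqrt}
If $\frac13\le p<\frac12$, then $P(p,R,\eta)\ge\sqrt\eta/10$ at every rate $R$.
\end{theorem}

Inner products and norms are normalized throughout: $\ip xy=\frac1n\sum_ix_iy_i$, $\|x\|^2=\ip xx$ and $\|x\|_1=\frac1n\sum_i|x_i|$. In Secs.~\ref{sec:sqrt}--\ref{sec:low} we assume that $\frac14<p<\frac12$, that $\cC$ has size $M\ge2^{nR}$, and that $n$ is large in terms of $p,R,\eta$. The \emph{mass} of $S\subseteq\cC$ is $\nu(S)=|S|/M$. Put
\begin{equation}
\varepsilon=5\max\{P_\cC(p,\eta),\eta\},\qquad r=\eta/\varepsilon.
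\end{equation}
By \eqref{eq:triv}, $\varepsilon\le10P_\cC(p,\eta)$. So it is enough to bound $\varepsilon$ from below, and we may assume $\varepsilon\le1$.

For a \emph{centre} $m\in[-1,1]^n$ and a codeword $x$, let
\[
O_m(x)=\{z\in\cC:\ \ip{m-x}z>\theta+\ip mx\}.
\]
These are the codewords on which the attack below is too expensive. The set $O_0(x)$ consists of the codewords at distance more than $2pn$ from $x$; we call them \emph{far} from $x$.

\begin{lemma}[Centred push]\label{lem:push}
The following hold for every $m\in[-1,1]^n$.
\begin{enumerate}
\item[(a)] If $\nu(S)\ge\varepsilon$, then the average of $\nu(O_m(x))$ over $x\in S$ is at least $r\nu(S)$.
\item[(b)] If $\omega\ge\eta$, then the codewords $x$ with $\nu(O_m(x))<\omega$ have mass less than $\omega/r$.
\item[(c)] The codewords $x$ with $\ip mx\ge\gamma$ have mass less than $\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
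The adversary draws $x$ uniformly from $S$, and draws independent bits $w_i$ of mean $-m_i$. It replaces the transmitted bit $z_i$ by the majority $\Maj(x_i,z_i,w_i)$. For $m=0$ and $S=\cC$ this is the push of \cite{GS,Maz}.

The output is symmetric in $x$ and $z$. Given that $z\in S\setminus\{x\}$, any decoder therefore fails with probability at least $\frac12$. As $1/M\le\eta\le\nu(S)/4$, the error probability is at least $\frac12(\nu(S)-1/M)\ge\frac38\nu(S)$.

Given $x$ and $z$, the bits are changed independently, with probabilities $\frac14(1-x_iz_i)(1-m_ix_i)$. The average of these is
\[
\tfrac14\big(1+\ip{m-x}z-\ip mx\big),
\]
which is at most $p$ if $z\notin O_m(x)$. In that case Hoeffding's inequality bounds the probability of overspending by $e^{-2n^{1/3}}\le\eta/2\le r\nu(S)/2$.

If (a) fails, the attack thus overspends with probability at most $\frac32r\nu(S)$. Run it with probability $2\varepsilon/(3\nu(S))$, and otherwise do nothing. This adversary is $(p,\eta)$-limited and causes error at least $\varepsilon/4>P_\cC(p,\eta)$, a contradiction.

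If the set in (b) had mass at least $\omega/r\ge\varepsilon$, it would violate (a). For (c), note that $\ip{m-x}z\le\|m-x\|_1=1-\ip mx$. As $1-2\gamma=\theta$, the set $O_m(x)$ is empty when $\ip mx\ge\gamma$. Now use (b) with $\omega=\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:sqrt}]
By (a), with $S=\cC$ and $m=0$, some $x$ has $\nu(O_0(x))\ge r$. For $p\ge\frac13$ we have $\theta\ge\gamma$, so (c) with $m=-x$ gives $\nu(O_0(x))<\varepsilon$. Hence $r<\varepsilon$, that is, $\varepsilon^2>\eta$.
\end{IEEEproof}

\section{Correlation and repeated sampling}\label{sec:samp}
For $p<\frac13$, one far codeword no longer supplies a good enough centre, and we combine several. We need to know that if two random vectors are correlated, then a few samples of one of them reveal a comparable part of the other. The next lemma is in the spirit of the pinning lemma \cite{Mon,RT}. Its proof uses the singular value decomposition of a joint distribution, familiar from the study of maximal correlation \cite{Wit}.

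Let $\tau$ be a standard Cauchy random variable and let $T=\lceil1+\tau^2\rceil$. For a sequence of numbers $(u_t)$ we write $\avg_Tu_T=\sum_t\Pr(T=t)u_t$.

\begin{lemma}[Sampling inequality]\label{lem:samp}
Let $(X,Z)$ take finitely many values, and let $\xi(X),\zeta(Z)\in\mathbb R^n$. Let $Z_1,Z_2,\dots$ be conditionally independent copies of $Z$ given $X$, and let $X_1,X_2,\dots$ be conditionally independent copies of $X$ given $Z$. Put
\[
u_t=\avg\big\|\avg[\xi(X)\mid Z_1,\dots,Z_t]\big\|^2,\qquad
v_t=\avg\big\|\avg[\zeta(Z)\mid X_1,\dots,X_t]\big\|^2.
\]
Then
\begin{equation}\label{eq:samp}
\big(\avg\ip{\xi(X)}{\zeta(Z)}\big)^2\le\avg_Tu_T\cdot\avg_Tv_T.
\end{equation}
If $\|\xi\|\le1$, the factor $\avg_Tu_T$ may be replaced by $\frac12(u_1+u_t)+t^{-1/4}$, for any $t\ge1$.
\end{lemma}
\begin{IEEEproof}
The singular value decomposition of conditional expectation gives orthonormal systems $\phi_k(X)$ and $\psi_k(Z)$, and numbers $\sigma_k\in(0,1]$, such that $\avg[\psi_k(Z)\mid X]=\sigma_k\phi_k(X)$ and
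\[
\avg\ip\xi\zeta=\sum_k\sigma_k\ip{\xi_k}{\zeta_k},\qquad \xi_k=\avg[\phi_k\xi],\quad\zeta_k=\avg[\psi_k\zeta].
\]
The variables $\Psi_k=\sum_{i\le t}\psi_k(Z_i)$ are orthogonal, with $\avg\Psi_k^2=t+t(t-1)\sigma_k^2$ and $\avg[\Psi_k\xi]=t\sigma_k\xi_k$. By Bessel's inequality,
\[
u_t\ge\sum_kf_t(\sigma_k)\|\xi_k\|^2,\qquad f_t(\sigma)=\frac{t\sigma^2}{1+(t-1)\sigma^2}.
\]
Since $f_t(\sigma)$ is nondecreasing in real $t\ge1$,
\[
\avg f_T(\sigma)\ge\avg f_{1+\tau^2}(\sigma)=\frac1\pi\int_{-\infty}^{\infty}\frac{\sigma^2\,d\tau}{1+\sigma^2\tau^2}=\sigma.
\]
Hence $\sum_k\sigma_k\|\xi_k\|^2\le\avg_Tu_T$, and likewise for $\zeta$. The Cauchy--Schwarz inequality gives \eqref{eq:samp}.

For the last claim, use $\sum_k\|\xi_k\|^2\le1$ and $\sigma\le\frac12(f_1(\sigma)+f_t(\sigma))+t^{-1/4}$. This inequality is trivial if $\sigma\le t^{-1/4}$. Otherwise it follows from $2\sigma\le\sigma^2+1$ and $f_t(\sigma)\ge1-t^{-1/2}$.
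\end{IEEEproof}

For a random codeword $Y$ and a random variable $U$, define
\[
D(Y\mid U)=\log M-H(Y\mid U),\qquad V(Y\mid U)=\avg\|\avg[Y\mid U]\|^2.
\]
We write $D(Y)$ when there is no conditioning. The next lemma says that if the mean of a random codeword is a poor centre, then a little more information yields a longer mean.

\begin{lemma}\label{lem:wit}
Let $X$ be a random codeword with mean $\mu$, let $0<\omega\le1$, and put $J=1+\log(1/\omega)$. Suppose that $\nu(O_\mu(X))\ge\omega$ with probability at least $\frac12$. Then there are a random codeword $Y$ and random variables $U_t,U_t'$, for $t\ge1$, such that $D(X\mid U_t)\le D(X)+tJ$, $D(Y\mid U_t')\le tJ$, and
\[
(\theta+\|\mu\|^2)^2\le8\,\big(\avg_TV(X\mid U_T)-\|\mu\|^2\big)\big(\avg_TV(Y\mid U'_T)+\|\mu\|^2\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $Z$ be uniform on $O_\mu(X)$ if this set has mass at least $\omega$, and let $Z=\bot$ otherwise. Take $\xi(x)=\mu-x$, $\zeta(z)=z+\mu$ and $\zeta(\bot)=0$. The condition $z\in O_\mu(x)$ reads $\ip{\mu-x}{z+\mu}>\theta+\|\mu\|^2$. Hence $\avg\ip\xi\zeta\ge\frac12(\theta+\|\mu\|^2)$.

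Let $U_t=(Z_1,\dots,Z_t)$, so that $u_t=V(X\mid U_t)-\|\mu\|^2$. The law of $Z$ given $X$ is at most $2/\omega$ times the equal mixture of $\nu$ and the point mass at $\bot$. So $I(X;Z)\le J$, and $I(X;U_t)\le tJ$ by conditional independence.

Let $(Y,U'_t)$ be $(Z,(X_1,\dots,X_t))$ conditioned on $Z\ne\bot$. This event is determined by $X_1$, so $v_t\le2V(Y\mid U_t')+2\|\mu\|^2$. Under the conditioning, $I(Y;X_1)\le D(Y\mid X_1)\le J$, and therefore $D(Y\mid U_t')\le J+(t-1)J$. Now apply \eqref{eq:samp}.
\end{IEEEproof}

\section{The adversary beyond the Plotkin point}\label{sec:low}
The main lower bounds are the following.

\begin{theorem}\label{thm:low}
Let $\frac14<p<\frac12$.
\begin{enumerate}
\item[(a)] At every rate, $P(p,R,\eta)=\Omega\big(\eta^{1-\frac12(\theta/2)^{100}}\big)$.
\item[(b)] If $p\ge0.332$, then at every rate $P(p,R,\eta)=\Omega(\eta^{2/3})$.
\item[(c)] If $R>R_2$, then $P(p,R,\eta)=\Omega(1)$.
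\item[(d)] There is $R_3\in[R_1,R_2)$, equal to $R_1$ when $p\ge\frac13$, such that $P(p,R,\eta)=\Omega(\eta^{1/3})$ for $R>R_3$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Thm.~\ref{thm:low}(a): an extremal centre}
Put $Q=(2/\theta)^{100}$ and $L=\log(1/\eta)/(2Q)$. Let $\eta$ be small enough that $L\ge1$. Choose the law of a random codeword $X$ to maximize
\[
\frac{\theta+\|\avg X\|^2}{(L+D(X))^{0.01}}.
\]
Write $\mu=\avg X$, $D=D(X)$ and $W=\theta+\|\mu\|^2\le2$. Comparison with the uniform law gives $L+D\le LQ$. By maximality and Jensen's inequality, every random codeword $Y$ and every $U$ satisfy
\begin{equation}\label{eq:env}
\theta+V(Y\mid U)\le W\Big(\frac{L+D(Y\mid U)}{L+D}\Big)^{0.01}.
\end{equation}

Let $\omega=2^{-2D-L}$, so that $\omega\ge2^{-2LQ}=\eta$. Let $S=\{x\in\cC:\nu(O_\mu(x))<\omega\}$. We claim that $\Pr(X\in S)>\frac12$. If not, Lemma~\ref{lem:wit} applies with $J\le2(L+D)$. Writing $\Gamma=\avg(1+2T)^{0.01}$, we get from \eqref{eq:env} that
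\[
W^2\le8\cdot W(\Gamma-1)\cdot W(\Gamma+1),
\]
that is, $\Gamma^2\ge\frac98$. However, $1+2T\le5+2\tau^2$ and $\avg|\tau|^{1/2}=\sqrt2$, so
\[
\avg(1+2T)^{1/4}\le5^{1/4}+2^{3/4}<4.
\]
By Jensen's inequality $\Gamma^2\le4^{0.08}<1.12$. This contradiction proves the claim.

It follows that $H(X)\le1+\log M+\frac12\log\nu(S)$, so $\nu(S)\ge2^{-2D-2}$. On the other hand, $\nu(S)<\omega/r$ by Lemma~\ref{lem:push}(b). Hence $r<2^{2-L}$, and $\varepsilon>\frac14\eta^{1-1/(2Q)}$. \hfill\IEEEQED

\subsection{Proof of Thm.~\ref{thm:low}(b): a centre made of three codewords}
As $P$ is nondecreasing in $p$, take $p=0.332$. Then $\theta=0.328$ and $\gamma=0.336$. Put $\delta=0.003$. We show that, unless $\varepsilon=\Omega(r^2)$, a random far neighbour of $x$ behaves like a noisy copy of $-x$ with correlation $\frac13$. A majority vote then gives a centre that violates Lemma~\ref{lem:push}(c).

\emph{Step 1: far neighbours.} A set of mass at least $\varepsilon/\delta$ has a mean $\mu$ with $\|\mu\|_1\le\gamma+\delta$. This follows from Lemma~\ref{lem:push}(c) with $m=\operatorname{sign}\mu$.

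Fix $m\in\{0,\pm1\}^n$. By Lemma~\ref{lem:push}(b), every $z$ outside a set of mass $\varepsilon/(\delta r)$ has $\nu(O_m(z))\ge\varepsilon/\delta$. For such $z$, let $\mu$ be the mean of $O_m(z)$. We have $|m_i-z_i|=2$ in a fraction $\frac12(\|m\|_1-\ip mz)$ of the positions, and $|m_i-z_i|\le1$ in the rest. Thus
\[
\theta+\ip mz<\ip{m-z}\mu\le\gamma+\delta+\tfrac12(\|m\|_1-\ip mz),
\]
which gives
\begin{equation}\label{eq:third}
3\ip mz<\|m\|_1+0.022.
\end{equation}

By Lemma~\ref{lem:push}(a), the graph of far pairs has average degree at least $rM$. Fix a nonempty subgraph of minimum degree at least $rM/2$. Neighbours are taken in this subgraph. For a vertex $x$, a vector $g\in\{\pm1\}^n$ and a uniform neighbour $z$ of $x$, we claim that
\begin{equation}\label{eq:noisy}
\big|\ip gz+\tfrac13\ip gx\big|\le0.02
\end{equation}
except with probability $4\varepsilon/(\delta r^2)$. Indeed, let $m=(g-x)/2$, so that $\ip mx=-\|m\|_1$. If $z$ satisfies \eqref{eq:third}, then
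\[
\ip g{3z+x}=2\big(3\ip mz-\|m\|_1\big)+3\ip xz+1<0.044+0.016.
\]
The same argument applies to $-g$, and the claim follows.

\emph{Step 2: the centre.} Draw a vertex $X$ with probability proportional to its degree. Let $Z,Z',Z''$ be independent uniform neighbours of $X$, and let $Y$ be a uniform neighbour of $Z''$. Set
\[
m=\Maj(-Z,-Z',Y)=\tfrac12(Y-Z-Z'-ZZ'Y).
\]
Apply \eqref{eq:noisy} to the step $Z''\to Y$ with $g=X$. This gives $\ip XY\ge\theta/3-0.02>0.089$. Next apply it to the steps $Z''\to Y$ and $X\to Z''$ with $g=XZZ'$, and to the step $X\to Z'$ with $g=Z$. This gives
\[
\ip{XZZ'}Y\le\tfrac1{27}+0.02\big(1+\tfrac13+\tfrac19\big)<0.066.
\]
So, except with probability $16\varepsilon/(\delta r^2)$,
\begin{equation}\label{eq:close}
\ip mX>\tfrac12(0.089+2\theta-0.066)>\gamma.
\end{equation}

\emph{Step 3: counting.} Let $q$ be the probability mass function of $(Z,Z')$. The triples $(X,Z'',Y)$ and $(Z,X,Z')$ have the same law, so $q$ is also the mass function of $(X,Y)$. Let $\mathcal E$ be the event $q(X,Y)\le q(Z,Z')$.

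For each vertex $x$, choose $\lambda(x)$ so that
\[
\Pr\big(q(Z,Z')>\lambda(x)\mid X=x\big)\le\tfrac14\le\Pr\big(q(Z,Z')\ge\lambda(x)\mid X=x\big).
\]
Then $q(X,Y)\le\lambda(Z'')$ with probability at least $\frac34$. By symmetry, $\lambda(Z'')\le\lambda(X)$ with probability at least $\frac12$. So $q(X,Y)\le\lambda(X)$ with probability at least $\frac14$. Given $X$, the pair $(Z,Z')$ is independent of $Y$. Hence $\Pr(\mathcal E)\ge\frac1{16}$.

An outcome $(x,y,z,z')$ in $\mathcal E$ has probability at most $4q(x,y)/(rM)^2\le4q(z,z')/(rM)^2$. For each $(y,z,z')$, fewer than $\varepsilon M$ words $x$ satisfy \eqref{eq:close}, by Lemma~\ref{lem:push}(c). Summing, $\mathcal E$ and \eqref{eq:close} hold together with probability at most $4\varepsilon/r^2$. Therefore
\[
\tfrac1{16}\le(4+16/\delta)\,\varepsilon/r^2=(4+16/\delta)\,\varepsilon^3/\eta^2,
\]
as required. \hfill\IEEEQED

\subsection{Proof of Thm.~\ref{thm:low}(c) and (d): high rates}
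The idea is that, above $R_1$, almost every far pair contains a codeword that cannot be decoded.

Choose $a,b,\delta\in(0,1)$, depending only on $p$ and $R$, with
\begin{equation}\label{eq:ab}
F(a)<(1-\delta)R,\qquad G(b)<R.
\end{equation}
Fix $\eta$ and a sequence of codes with $n\to\infty$. In this subsection, $O(1)$ and $o(1)$ refer to that limit. We may assume $\varepsilon\le\delta/2$ along the sequence, since both claims hold for a code with larger $\varepsilon$.

Fix a decoder that attains $P_\cC(p,\eta)$. Call a codeword \emph{good} if its error probability over BSC($p$) is at most $\delta$. The other codewords have mass at most $\varepsilon/\delta$, so the set $\cG$ of good codewords has mass at least $\frac12$. Lemma~\ref{lem:push}(a) gives
\begin{equation}\label{eq:far}
M^{-2}\,|\{(x,z)\in\cG\times\cC:\ z\in O_0(x)\}|\ge r/4\ge\eta/4.
\end{equation}

Suppose that $D(Y\mid U)=O(1)$, and write $V=V(Y\mid U)$. Then, for large $n$,
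\begin{equation}\label{eq:V}
V\le b^2,\qquad\text{and}\qquad V\le a^2\ \text{ if $Y$ is always good.}
\end{equation}
To see this, note that $G(\sqrt v)=1-\frac1{\ln2}\sum_{j\ge1}\frac{v^j}{2j(2j-1)}$ is concave in $v$. So $nR-O(1)\le H(Y\mid U)\le nG(\sqrt V)$. If $Y$ is always good and $\tilde Y$ is its image under BSC($p$), Fano's inequality gives
\[
(1-\delta)nR-O(1)\le I(Y;\tilde Y\mid U)\le nF(\sqrt V).
\]
Now \eqref{eq:V} follows from \eqref{eq:ab}.

Let $(X,Z)$ be any random far pair with $X$ good and $H(X,Z)\ge2\log M-O(1)$. Then $D(X)$, $D(Z)$ and $I(X;Z)$ are $O(1)$. Take $\xi=X$ and $\zeta=Z$ in Lemma~\ref{lem:samp}. For each fixed $t$, \eqref{eq:V} applies to $u_t$ and $v_t$. As $u_t,v_t\le1$, we may pass to the limit in \eqref{eq:samp}, and obtain
\begin{equation}\label{eq:pair}
\theta\le ab,\qquad\text{and}\qquad\theta\le a^2\ \text{ if $Z$ is also always good.}
\end{equation}

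If $R>R_2$, we can choose $a<a_*$ and $b=b_*$, so that $ab<\theta$. A uniform pair from the set in \eqref{eq:far} then contradicts \eqref{eq:pair}. This proves (c).

If $R>R_1$, we can choose $a^2<\theta$. By \eqref{eq:pair}, only $o(M^2)$ far pairs have two good members. Let $S_z=O_0(z)\cap\cG$, and call $z$ \emph{crowded} if $\nu(S_z)\ge2\varepsilon$. If the crowded words have mass $o(1)$, then \eqref{eq:far} gives
\[
r/4\le(\varepsilon/\delta)\cdot2\varepsilon+o(1),
\]
so that $\varepsilon^3\ge\delta\eta/16$ for large $n$. For $p\ge\frac13$ no word is crowded, by Lemma~\ref{lem:push}(c). This proves (d) with $R_3=R_1$.

Now let $p<\frac13$. If $R>R_3$ and $R_3$ is close enough to $R_2$, we can choose $(a,b)$ so close to $(a_*,b_*)$ that $a^2<\theta$ and
\begin{equation}\label{eq:near}
32(a^2-\theta^2/b^2)<\theta^2.
\end{equation}
Suppose that the mass of the crowded words is bounded below along a subsequence. Let $Z$ be a uniform crowded word, and let $X$ be uniform on $S_Z$. The last part of Lemma~\ref{lem:samp} and \eqref{eq:V} give, for each fixed $t$,
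\[
\theta^2\le\big(\tfrac12(u_1+a^2)+t^{-1/4}\big)b^2+o(1).
\]
As $t$ is arbitrary, some crowded $z$ has a set $S_z$ whose mean $\mu$ satisfies $\|\mu\|^2\ge u_1\ge2\theta^2/b^2-a^2-o(1)$.

By Lemma~\ref{lem:push}(b), at least half of the words $x\in S_z$ have $\nu(O_\mu(x))\ge\eta$. Apply Lemma~\ref{lem:wit} to a uniform word of $S_z$, with $\omega=\eta$. Using \eqref{eq:V} once more,
\[
\theta^2\le16(a^2-\|\mu\|^2)+o(1)\le32(a^2-\theta^2/b^2)+o(1).
\]
This contradicts \eqref{eq:near}. So the crowded words have mass $o(1)$, and (d) follows. \hfill\IEEEQED

\section{Codes that make the adversary overspend}\label{sec:code}
All the upper bounds for $p>\frac14$ come from one construction.

\begin{theorem}\label{thm:code}
Let $\frac14<p<\frac12$. Let the integer $N\ge1$ and the numbers $0<a\le b<1$ satisfy
\begin{equation}\label{eq:cond}
Nab>N-1+(2N-1)\theta,\qquad R<\min\{F(a),G(b)\}.
\end{equation}
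Then $P(p,R,\eta)=O(\eta^{N/(2N+1)})$. If $a=b$, then $P(p,R,\eta)=O(\eta^{N/(N+1)})$.
\end{theorem}

\subsection{The code}
Let $k=2N-1$, let $K$ be a power of $2$, and let $n\to\infty$ through multiples of $kK$. Implied constants may depend on $p,R,N,a,b$, but not on $K$. The terms $o(1)$ are for fixed $K$, and are uniform over pure strategies.

Split the positions into $k$ equal blocks, and let $\ip\cdot\cdot_j$ be the normalized inner product on block $j$. On each block, fix $K$ orthogonal sign vectors by repeating the columns of a Hadamard matrix. These vectors and their negatives are the \emph{patterns}. A \emph{template} $c\in\{\pm1\}^n$ is a choice of one pattern in each block.

For each of the $(2K)^k$ templates $c$, draw a cluster of $\lceil2^{nR}\rceil$ \emph{ordinary} words with mean $ac$. If $b>a$, put $\lambda=K^{-N}$, and also draw a cluster of $\lceil\lambda2^{nR}\rceil$ \emph{sentinels} with mean $bc$. All bits are independent. These extra words are never decoded; their purpose is to make attacks expensive. If $b=a$, put $\lambda=1$, and let the ordinary words serve as the sentinels too.

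A word that is typical for its cluster has probability at most $2^{-n(G(b)-o(1))}$. Since $R<G(b)$, with high probability only a fraction $o(1)$ of the words coincide with another word. Deleting them at the end changes every probability by $o(1)$ and leaves at least $2^{nR}$ words. Until then, we distinguish words by their indices.

With high probability, every cluster, with its prescribed mean $\mu$, also satisfies
\begin{equation}\label{eq:cov}
\sup_{\|g\|\le1}\ \avg_x\ip g{x-\mu}^2=o(1),
\end{equation}
where $x$ is uniform on the cluster. Indeed, the operator norm is at most the Frobenius norm. So the square of the left side is at most $\avg_{x,x'}\ip{x-\mu}{x'-\mu}^2$, whose expectation is $O(1/n)$.

Say that $y\in\{\pm1\}^n$ \emph{accepts} an ordinary word $x$ with template $c$ if
\begin{equation}\label{eq:acc}
\ip yx\ge\gamma-\delta_0\quad\text{and}\quad\ip y{x-ac}\ge(1-a^2)\gamma-\delta_0.
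\end{equation}
The next lemma says that a pure strategy can imitate only boundedly many codewords. It is a variant of standard random coding arguments for arbitrarily varying channels \cite{CN,SG}.

\begin{lemma}\label{lem:list}
There are $\delta_0>0$ and $L_0$, depending only on $p,a,R$, such that the following holds with high probability. Every pure strategy $s$ has a list $\cL_s$ of at most $L_0$ ordinary words such that, for all but a fraction $o(1)$ of the ordinary words $x$, every other word accepted by $s(x)$ lies in $\cL_s$.
\end{lemma}
\begin{IEEEproof}
Fix $y$ and draw $x$ with mean $ac$. The product $\Lambda=\prod_i\frac{1+\gamma x_iy_i}{1+a\gamma c_iy_i}$ has expectation $1$. With $\kappa_1=\artanh\gamma$ and $\kappa_2=a^{-1}\artanh(a\gamma)\le\kappa_1$,
\[
\tfrac1n\ln\Lambda=\tfrac12\ln\tfrac{1-\gamma^2}{1-a^2\gamma^2}+(\kappa_1-\kappa_2)\ip yx+\kappa_2\ip y{x-ac}.
\]
This equals $F(a)\ln2$ when the two inner products are $\gamma$ and $(1-a^2)\gamma$. By Markov's inequality, there are $\delta_0,\rho>0$ such that $y$ accepts $x$ with probability at most $2^{-n(R+3\rho)}$.

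Fix $s$. For an ordinary word $x'$, let $w(x')$ be the sum, over templates $c$, of the probability that $s(x)$ accepts $x'$ for a fresh word $x$ of mean $ac$. The variables $w(x')$ are independent, and their expectations sum to at most $2^{-2\rho n}$ for large $n$.

Let $\cL_s=\{x':w(x')>2^{-\rho n}\}$ and $L_0=\lceil3/\rho\rceil$. Then
\[
\Pr(|\cL_s|\ge L_0)\le(\avg|\cL_s|)^{L_0}\le8^{-n}.
\]
The sum $\Sigma=2^{\rho n}\sum_{x'\notin\cL_s}w(x')$ has independent terms in $[0,1]$ and mean at most $1$. Hence $\avg e^\Sigma\le e^2$ and $\Pr(\Sigma>3n)\le e^{2-3n}$.

Reveal the $M'$ ordinary words in order. Count the words $x$ for which $s(x)$ accepts an earlier word outside $\cL_s$. Each conditional probability of being counted is at most $2^{-\rho n}\Sigma$. By Azuma's inequality, the count exceeds the sum of these probabilities by $M'^{2/3}$ with probability at most $\exp(-M'^{1/3}/2)$. Repeat this in the reverse order, and take a union bound over the $4^n$ pure strategies.
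\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:code}}
Fix a code with the properties above, and a small $\delta>0$ that does not depend on $K$. For a pure strategy $s=(\alpha,\beta)$, let $\eta(s)$ be the fraction of the codewords on which it overspends. Define
\[
A_j=\ip\alpha{\mathbf 1}_j,\qquad B_j=\max_{\text{patterns }u}\ip\beta u_j\ge0.
\]
The \emph{level} $\ell(s)$ is the least size of a set $J$ of blocks that violates
\begin{equation}\label{eq:level}
\sum_{j=1}^kA_j-b\sum_{j\in J}B_j\ge k(\gamma-\delta).
\end{equation}
If there is no such set, then $\ell(s)=\infty$.

\emph{Step 1: a strategy of low level overspends often.} Let $J$, of size $\ell(s)$, violate \eqref{eq:level}. Consider the templates with $\ip\beta c_j=-B_j$ for $j\in J$ and $\ip\beta c_j\le0$ for $j\notin J$. They form a fraction at least $2^{-k}K^{-\ell(s)}$ of all templates. By \eqref{eq:cov}, almost all their sentinels $z$ have
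\[
\ip{s(z)}z=\tfrac1k\sum_jA_j+\ip\beta z<\gamma-\delta/2.
\]
On these words $s$ changes more than $(p+\delta/4)n$ bits. Hence
\begin{equation}\label{eq:over}
K^{-\ell(s)}=O(\eta(s)/\lambda).
\end{equation}

\emph{Step 2: most words are regular.} Let $\mathcal V_s$ consist of $\beta$ and the vectors $\alpha x'$ and $\alpha c'$, where $x'\in\cL_s$ has template $c'$. A pattern $u$ of block $j$ is \emph{exceptional} if $|\ip gu_j|>\delta$ for some $g\in\mathcal V_s$. By Bessel's inequality, a block has at most $2(2L_0+1)/\delta^2$ exceptional patterns.

For an ordinary word $x$ with template $c$, let $E$ be the set of blocks in which $c$ is exceptional. Call $(s,x)$ \emph{regular} if
\begin{enumerate}
\item $|E|\le N-1$ and $|E|+1<\ell(s)$;
\item every word other than $x$ that $s(x)$ accepts lies in $\cL_s$;
\item $|\ip g{x-ac}_j|\le\delta$ for all $j$ and all $g\in\mathcal V_s\cup\{\alpha c\}$.
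\end{enumerate}
The first condition fails for a fraction $O(K^{-N}+K^{1-\ell(s)})$ of the templates. The other two fail for a fraction $o(1)$ of the words, by Lemma~\ref{lem:list} and \eqref{eq:cov}. By \eqref{eq:over}, the fraction of codewords that do not form a regular pair with $s$, including any extra sentinels, is
\begin{equation}\label{eq:err}
O\big(K^{-N}+K\eta(s)/\lambda\big)+o(1).
\end{equation}

\emph{Step 3: regular pairs can be decoded.} On receiving $y$, the decoder outputs any $x$ for which some regular pair $(s,x)$ has $s(x)=y$. We show that there is at most one such $x$. Below, $\approx$ and $\lesssim$ allow an additive error of a constant multiple of $\delta$.

Let $(s,x)$ be regular, and put $y=s(x)$ and $d_j=\ip\beta c_j$. Then $|d_j|\le B_j$, and $d_j\approx0$ for $j\notin E$. By the third condition,
\begin{equation}\label{eq:own}
\ip yx_j\approx A_j+ad_j,\qquad\ip yc_j\approx aA_j+d_j.
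\end{equation}
By the first condition, \eqref{eq:level} holds for $J=E$ and for $J=\emptyset$. With \eqref{eq:own}, these give $\gamma\lesssim\ip yx$ and $(1-a^2)\gamma\lesssim\ip y{x-ac}$. So $y$ accepts $x$, provided $\delta$ is small compared with $\delta_0$.

Suppose that $(s',x')$ is also regular, with $s'(x')=y$ and $x'\ne x$. We mark its quantities with primes. By the second condition, $x'\in\cL_s$ and $x\in\cL_{s'}$. For $j\notin E$ we therefore have $\ip{\alpha x'}x_j\approx0$ and $\ip{\alpha c'}x_j\approx0$. This gives
\[
\ip y{x'}_j\approx\ip\beta{x'}_j\le1-A_j,\qquad\ip y{c'}_j\approx\ip\beta{c'}_j\le B_j.
\]
Comparing with \eqref{eq:own} for $(s',x')$, we find that for $j\notin E$,
\[
A_j+A_j'+ad_j'\lesssim1,\qquad aA_j'+d_j'\lesssim B_j.
\]
The symmetric statements hold for $j\notin E'$. As $a\le b$, it follows that
\begin{align*}
A_j+A_j'&\le2&&\text{for }j\in E\cap E',\\
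A_j+A_j'-bB_j&\lesssim1&&\text{for }j\in E\setminus E',\\
A_j+A_j'-bB_j'&\lesssim1&&\text{for }j\in E'\setminus E,\\
A_j+A_j'&\lesssim1&&\text{for }j\notin E\cup E',\\
A_j+A_j'-b(B_j+B_j')&\lesssim1-ab&&\text{for }j\notin E\cup E'.
\end{align*}

Let $i=|E\cap E'|\le N-1$. At least $k-2(N-1)+i=i+1$ blocks lie outside $E\cup E'$. Let $J_0$ consist of $i+1$ of them. The set $(E\setminus E')\cup J_0$ has size $|E|+1<\ell(s)$, so it satisfies \eqref{eq:level} for $s$. Likewise $(E'\setminus E)\cup J_0$ satisfies \eqref{eq:level} for $s'$. Add these two inequalities, using the last bound above on $J_0$ and the first four elsewhere:
\[
2k\gamma\lesssim k+i-(i+1)ab\le k+N-1-Nab.
\]
Since $2\gamma=1-\theta$, this contradicts \eqref{eq:cond} when $\delta$ is small.

Thus \eqref{eq:err} bounds the error probability of every pure strategy. A $(p,\eta)$-limited adversary has $\avg\,\eta(s)\le\eta$, so
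\[
P(p,R,\eta)=O(K^{-N}+K\eta/\lambda).
\]
Take $K$ of order $\eta^{-1/(N+1)}$ if $\lambda=1$, and of order $\eta^{-1/(2N+1)}$ if $\lambda=K^{-N}$. \hfill\IEEEQED

\subsection{The resulting exponents}
We now read off the upper bounds in the table.
\begin{itemize}
\item Take $N=1$ and $a=b$ slightly above $\sqrt\theta$. This gives $O(\eta^{1/2})$ for $R<R_1$.
\item Take $N=1$, $b=b_*$, and $a$ slightly above $a_*$. This gives $O(\eta^{1/3})$ for $R<R_2$.
\item For $p<\frac13$, take $N=2$ and $a=b$ slightly above $\sqrt{6p-1}$. This gives $O(\eta^{2/3})$ for $R<F(\sqrt{6p-1})$.
\item If $(2N-1)\theta<1$, take $a=b$ close to $1$. This gives $O(\eta^{N/(N+1)})$ at all sufficiently small rates. The largest such $N$ has $1/(N+1)\le2\theta$.
\end{itemize}

Finally, let $p<\frac14$ and $R<1-\h(p)$. Use one block and one cluster of uniformly random words, that is, $a=b=0$. Let acceptance mean only the first inequality of \eqref{eq:acc}. Lemma~\ref{lem:list} holds with the same proof, using $\Lambda=\prod_i(1+\gamma x_iy_i)$. A strategy with $A_1<\gamma-\delta$ overspends on a fraction $1-o(1)$ of the words. For any other strategy, call $(s,x)$ regular if the second and third conditions hold; then almost all words are regular. Two regular pairs with different words and the same output would give $2\gamma\lesssim A_1+A_1'\lesssim1$, which is false for small $\delta$. So $P(p,R,\eta)\le\eta$, and equality follows from \eqref{eq:triv}.

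Together with Thms.~\ref{thm:sqrt} and \ref{thm:low}, this proves every entry of the table.

We have not determined the exponent at low rates for $\frac14<p<0.332$, nor at intermediate rates for $\frac14<p<\frac13$. Our codes attain the exponents $\frac12,\frac23,\frac34,\dots$ below the points $p=\frac{N}{4N-2}=\frac12,\frac13,\frac3{10},\dots$. We have shown that the first step of this staircase and the beginning of the second are optimal. We do not know whether the true low-rate exponent is a step function on all of $(\frac14,\frac13)$.

\begin{thebibliography}{10}
\bibitem{Ahl} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. \emph{Z. Wahrsch. Verw. Gebiete}, 44:159--175, 1978.
\bibitem{CJL} Z.~Chen, S.~Jaggi, and M.~Langberg. A characterization of the capacity of online (causal) binary channels. arXiv:1412.6376, 2014.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan. The capacity of the arbitrarily varying channel revisited: Positivity, constraints. \emph{IEEE Trans. Inform. Theory}, 34(2):181--193, 1988.
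\bibitem{GS} V.~Guruswami and A.~Smith. Optimal rate code constructions for computationally simple channels. arXiv:1004.4017.
\bibitem{LJD} M.~Langberg, S.~Jaggi, and B.~K. Dey. Binary causal-adversary channels. In \emph{Proc. ISIT}, pages 2723--2727, 2009.
\bibitem{Maz} A.~Mazumdar. On the capacity of memoryless adversary. arXiv:1401.4642, 2014.
\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19(4):385--403, 2008.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.
\bibitem{SG} A.~D. Sarwate and M.~Gastpar. State constraints and list decoding for the AVC. arXiv:cs/0701146, 2007.
\bibitem{Wit} H.~S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28(1):100--113, 1975.
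\end{thebibliography}
\end{document}
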